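\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lam}{\Lambda}
\newcommand{\plim}{\overset{p}{\longrightarrow}}
\newcommand{\dlim}{\overset{d}{\longrightarrow}}
\newcommand{\QC}{\widehat{QC}}
\newcommand{\QCd}{\widehat{QC}^{\,0}}
\newcommand{\Rt}{\widetilde R}
\newcommand{\rt}{\widetilde r}

\title{A Short Proof of Asymptotic Normality for the Studentized Quadratic Covariation of $R$ and $R^2$ under Volatility--Brownian Independence}
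\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Okhrin and Rockinger showed that the studentized realized quadratic covariation of a return path and its square is asymptotically standard normal. Their setting is a continuous, driftless stochastic volatility model in which volatility is independent of the driving Brownian motion. We give a short elementary proof. Once a double sum is reordered, their variance estimator is exactly the sum of the squared leading terms of the numerator, and these terms have independent symmetric signs. The characteristic function of their sum is then the mean of a product of cosines, and the theorem follows from one Riemann sum and Chebyshev's inequality. The same argument proves their theorem for demeaned returns under a window-constant drift. It uses no semimartingale limit theory, and their uniform bounds on volatility are replaced by positivity of the integrated variance.
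\end{abstract}

\section{Introduction}

The \emph{third moment variation} $[R,R^2]$ of a cumulative return $R$ was introduced by \citet{CL} as a high-frequency measure of skewness, and \citet{Lee} tested its mean on a sample of daily values. \citet{JOR}, henceforth JOR, derive a null distribution for its realized version $\QC_T$ on a single window. They consider a continuous stochastic volatility model without drift, with volatility independent of the Brownian motion. Their main result (Theorem~1) is that a feasible estimator $\widehat V_n$ is consistent for the conditional variance of $[R,R^2]_T$ and that
\begin{equation}\label{eq:intro}
\frac{\QC_T}{\sqrt{\widehat V_n}}\;\dlim\;\N(0,1)
\end{equation}
conditionally on the volatility path. Their proof, the only one we know of, takes the numerator and the denominator to continuous time separately, and then finds the law of the limit by stochastic calculus.

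We stay with the $n$ observed returns $r_1,\dots,r_n$. Put $y_j=2r_j\sum_{i>j}r_i^2$. Then, exactly,
\begin{equation}\label{eq:idea}
\QC_T=\sum_j y_j+\sum_j r_j^3,\qquad \widehat V_n=\sum_j y_j^2 .
\end{equation}
Reversing the sign of $r_j$ reverses $y_j$ and changes no other $y_i$. Thus, apart from the negligible cubes, \emph{the statistic is a self-normalized sum with symmetric signs}, and its normality takes a few lines. Moreover, $\widehat V_n$ is a Riemann sum for the integral of $4x^2$ from zero to the realized variance. Its consistency therefore needs only that of the total realized variance.

The treatment of self-normalized sums through their signs is classical. We take it from \citet{Efron}; see \citet{GM} and \citet{GGM} for the i.i.d.\ limit theory. The link between sign changes and conditionally Gaussian martingales is due to \citet{Ocone}, and the conditional moments of realized variance are computed as in \citet{BNS}. Our contribution is to recognize the structure \eqref{eq:idea} and the Riemann sum, which together make the limit theory behind the original proof unnecessary.

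Section~\ref{sec:model} fixes the model and reviews the original argument. Section~\ref{sec:main} treats \eqref{eq:intro}. Section~\ref{sec:drift} treats demeaned returns under a constant drift (JOR's Theorems~2 and~3), and recovers the null laws of the infill limits and the size of the aggregate test. Section~\ref{sec:concl} summarizes. The two lemmas are proved where they are stated, and the other results in the Appendix.

\section{Model and Background}\label{sec:model}

\subsection{Setup: returns, volatility, and the statistic}

On a fixed window $[0,T]$, the cumulative return is
\[
R_t=\alpha t+M_t,\qquad M_t=\int_0^t\sigma_u\,dW_u ,
\]
where $W$ is a standard Brownian motion and the drift $\alpha$ may be random but is constant in time. Let $\Lam_t=\int_0^t\sigma_u^2\,du$, and let $\G$ be the $\sigma$-field generated by $(\sigma_u)_{u\le T}$.

\begin{assumption}[Volatility]\label{ass:vol}
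The process $\sigma$ is adapted and c\`adl\`ag, and $\Lam_T>0$ a.s.
\end{assumption}

\begin{assumption}[Martingale condition]\label{ass:mart}
$\alpha=0$.
\end{assumption}

JOR require an adapted c\`adl\`ag $\sigma$ lying between two positive constants, which implies Assumption~\ref{ass:vol}.

Write $R_j$, $M_j$, $\Lam_j$ for the values at time $jT/n$, and $r_j=R_j-R_{j-1}$. Sums run over $j=1,\dots,n$, and limits are as $n\to\infty$. Suppressing $n$, set
\begin{equation}\label{eq:sSQ}
s_j=\sum_{i>j}r_i^2,\qquad S=s_0=\sum_jr_j^2,\qquad Q=\sum_jr_j^4 .
\end{equation}
The statistic of JOR is $t_n=\QC_T/\sqrt{\widehat V_n}$, where
\[
\QC_T=\sum_jr_j\bigl(R_j^2-R_{j-1}^2\bigr),\qquad
\widehat V_n=4\sum_js_j^2r_j^2 .
\]
A ratio with zero denominator is read as zero. The target of $\widehat V_n$ is
\begin{equation}\label{eq:V}
V=4\int_0^T(\Lam_T-\Lam_u)^2\,d\Lam_u=\tfrac43\Lam_T^3 ,
\end{equation}
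the last step being the substitution $x=\Lam_T-\Lam_u$.

\subsection{Background: the Jiang--Okhrin--Rockinger argument}

The original proof has four parts. It\^o's formula and the convergence theorem for covariations of semimartingales give $\QC_T\plim L=2\int_0^TR_u\,d\Lam_u$ (their Lemma~1). A stochastic Fubini theorem gives the conditional law of $L$ (their Proposition~1). A limit theorem in an enlarged filtration handles realized variances with weights that anticipate the volatility (their Lemma~2 and Corollary~1). Finally, uniform convergence of the realized variance process allows those weights to be estimated. Their Lemma~6 gives a second route to the consistency of $\widehat V_n$, through uniform convergence and weak convergence of Stieltjes measures.

None of these results is used below. The reordering in \eqref{eq:idea} is the finite counterpart of their Fubini step. The gain comes from reordering before any limit is taken, because the weights that appear are then the very weights of $\widehat V_n$.

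\section{Contribution}\label{sec:main}

\subsection{The null hypothesis and sign symmetry}

\setcounter{hypothesis}{-1}
\begin{hypothesis}[Volatility--Brownian independence, $H_0$]
The processes $\sigma$ and $W$ are independent.
\end{hypothesis}

Under $H_0$, conditioning on $\G$ fixes $\sigma$ and leaves $W$ a Brownian motion. The increments of $M$ become Wiener integrals over disjoint intervals. Hence, for almost every volatility path and all $n$,
\begin{equation}\label{eq:gauss}
\text{given $\G$, the $M_j-M_{j-1}$ are independent $\N(0,v_j)$,}\qquad v_j=\Lam_j-\Lam_{j-1}.
\end{equation}
This standard fact, from which JOR also start, is all that Theorem~\ref{thm:mart} needs from stochastic integration.

Call a random vector \emph{sign-symmetric} if reversing the sign of any one coordinate preserves its law. This is the orthant symmetry of \citet{Efron}. Independent centered normal variables have this property. The following lemma is classical, and we include its proof.

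\begin{lemma}[Sign-symmetric sums]\label{lem:sign}
For each $n$, let $(y_1,\dots,y_n)$ be a sign-symmetric random vector. If $\sum_jy_j^2\plim v$ for a constant $v$ and $\sum_jy_j^4\plim0$, then $\sum_jy_j\dlim\N(0,v)$.
\end{lemma}

\begin{proof}
Fix $z\in\mathbb R$. Averaging over the $2^n$ choices of signs gives $\E\exp(\mathrm iz\sum_jy_j)=\E\prod_j\cos(zy_j)$. Both $\cos x$ and $e^{-x^2/2}$ have modulus at most one and lie between $1-x^2/2$ and $1-x^2/2+x^4/8$. Exchanging the factors one at a time,
\[
\Bigl|\prod_j\cos(zy_j)-\prod_je^{-z^2y_j^2/2}\Bigr|\le\frac{z^4}8\sum_jy_j^4 .
\]
So the product of cosines tends to $e^{-z^2v/2}$ in probability. It is bounded, so its mean has the same limit.
\end{proof}

\subsection{Inference under the martingale condition}

Since $R_j^2-R_{j-1}^2=(2R_{j-1}+r_j)r_j$, summing first over the later index gives the identity announced in \eqref{eq:idea}:
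\begin{equation}\label{eq:key}
\QC_T=2\sum_{i<j}r_ir_j^2+\sum_jr_j^3=\sum_j2s_jr_j+\sum_jr_j^3 .
\end{equation}
The variance estimator is handled by a deterministic bound. The martingale case uses only $\gamma=0$, and general $\gamma$ serves in Section~\ref{sec:drift}.

\begin{lemma}[The variance estimator as a Riemann sum]\label{lem:riem}
For any real numbers $r_1,\dots,r_n$, with the notation \eqref{eq:sSQ}, and any $\gamma\in[0,S]$,
\[
\Bigl|\,4\sum_j(s_j-\gamma)^2r_j^2-4\int_0^S(x-\gamma)^2\,dx\Bigr|\le4SQ .
\]
\end{lemma}

\begin{proof}
The intervals $[s_j,s_{j-1}]$ have lengths $r_j^2$ and partition $[0,S]$. On $[0,S]$ the slope of $4(x-\gamma)^2$ is at most $8S$ in modulus. Replacing this function on $[s_j,s_{j-1}]$ by its value at $s_j$ thus changes the integral by at most $4Sr_j^4$.
\end{proof}

\begin{theorem}[Martingale case; JOR, Theorem~1]\label{thm:mart}
Suppose that Assumptions~\ref{ass:vol}--\ref{ass:mart} and $H_0$ hold. Then
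\[
\widehat V_n\plim V\qquad\text{and}\qquad t_n\dlim\N(0,1).
\]
Both limits hold given $\G$, for almost every volatility path, and also unconditionally.
\end{theorem}

The proof, in Appendix~\ref{app:mart}, checks that $S\plim\Lam_T$ and $Q\plim0$ and applies the two lemmas.

\begin{remark}[What the proof uses]
Gaussianity and independence enter only through sign symmetry and these two limits. In fact $t_n\dlim\N(0,1)$ for any sign-symmetric returns with $S>0$ a.s.\ and $Q/S^2\plim0$. Dividing every return by $\sqrt S$ preserves $t_n$ and sign symmetry, and steps (ii) and (iii) of the proof then apply with $1$ in place of $\Lam_T$.
\end{remark}

\section{Demeaned Returns -- window-constant drift}\label{sec:drift}

\subsection{Inference under demeaning}

Let $\bar r=R_T/n$, $\rt_j=r_j-\bar r$ and $\Rt_j=R_j-j\bar r$. Define $\widetilde s_j$, $\widetilde S$, $\widetilde Q$ by \eqref{eq:sSQ} with $\rt$ in place of $r$. The demeaned statistic of JOR is $t_n^0=\QCd_T/\sqrt{\widehat V_n^0}$, where
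\[
\QCd_T=\sum_j\rt_j\bigl(\Rt_j^2-\Rt_{j-1}^2\bigr),\qquad
\widehat V_n^0=4\sum_j(\widetilde s_j-\widehat c\,)^2\,\rt_j^{\,2},\qquad
\widehat c=\sum_j\frac jn\,\rt_j^{\,2}.
\]
With $c=T^{-1}\int_0^Tu\,d\Lam_u$, the target variance is
\begin{equation}\label{eq:V0}
V^0=4\int_0^T(\Lam_T-\Lam_u-c)^2\,d\Lam_u=4\int_0^{\Lam_T}(x-c)^2\,dx\;\ge\;\tfrac13\Lam_T^3 .
\end{equation}

\begin{theorem}[Demeaned case; JOR, Theorems~2 and~3]\label{thm:dm}
Suppose that Assumption~\ref{ass:vol} and $H_0$ hold, with any window-constant drift $\alpha$. Then
\[
\widehat V_n^0\plim V^0\qquad\text{and}\qquad t_n^0\dlim\N(0,1).
\]
Both limits hold given $\G$, for almost every volatility path, and also unconditionally.
\end{theorem}

Demeaned returns sum to zero, so they are not sign-symmetric. To leading order, however, demeaning only subtracts from each weight $s_j$ in \eqref{eq:key} the same function of the squared returns. Lemma~\ref{lem:sign} therefore still applies (Appendix~\ref{app:dm}).

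\subsection{Infill limits and aggregation across windows}

JOR deduce their theorems from the laws of the infill limits, given in their Propositions~1 and~2. Here these laws are consequences of the theorems.

\begin{corollary}[Null laws of the infill limits]\label{cor:limit}
Under the conditions of Theorem~\ref{thm:mart},
\[
\QC_T\plim L=2\int_0^TR_u\,d\Lam_u,\qquad L\mid\G\sim\N(0,V).
\]
Under those of Theorem~\ref{thm:dm},
\[
\QCd_T\plim L^0=2\int_0^T\Bigl(R_u-\frac uTR_T\Bigr)d\Lam_u,\qquad L^0\mid\G\sim\N(0,V^0).
\]
\end{corollary}

\begin{corollary}[Size of the aggregate test]\label{cor:agg}
Fix $K$ consecutive windows of length $T$. Let $H_0$ hold on $[0,KT]$ and Assumption~\ref{ass:vol} on each window, and let $t_n^{(k)}$, $t_n^{0,(k)}$ be the statistics of window $k$. If the drift is constant on each window, then $K^{-1/2}\sum_kt_n^{0,(k)}\dlim\N(0,1)$. If the drift is zero, the same holds for $K^{-1/2}\sum_kt_n^{(k)}$.
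\end{corollary}

\section{Conclusion}\label{sec:concl}

Under volatility--Brownian independence, the statistic of JOR for driftless returns is a sign-symmetric self-normalized sum up to a negligible term. So is its demeaned version under a window-constant drift. This gives their null limit theorems from a product of cosines and a Riemann sum. Their power results concern alternatives, under which sign symmetry can fail, and we do not revisit them.

\begin{thebibliography}{9}
\small

\bibitem[Barndorff-Nielsen and Shephard(2002)]{BNS}
Barndorff-Nielsen, O.E., Shephard, N., 2002. Econometric analysis of realized volatility and its use in estimating stochastic volatility models. \emph{Journal of the Royal Statistical Society, Series B} 64, 253--280.

\bibitem[Choe and Lee(2014)]{CL}
Choe, G.H., Lee, K., 2014. High moment variations and their application. \emph{Journal of Futures Markets} 34, 1040--1061. arXiv:1311.4973.

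\bibitem[Efron(1969)]{Efron}
Efron, B., 1969. Student's $t$-test under symmetry conditions. \emph{Journal of the American Statistical Association} 64, 1278--1302.

\bibitem[Gin\'e et~al.(1997)]{GGM}
Gin\'e, E., G\"otze, F., Mason, D.M., 1997. When is the Student $t$-statistic asymptotically standard normal? \emph{Annals of Probability} 25, 1514--1531.

\bibitem[Griffin and Mason(1991)]{GM}
Griffin, P.S., Mason, D.M., 1991. On the asymptotic normality of self-normalized sums. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 109, 597--610.

\bibitem[Jiang et~al.(2026)]{JOR}
Jiang, H., Okhrin, O., Rockinger, M., 2026. Inference for realized quadratic covariation of $R$ and $R^2$ as a measure of return asymmetry. arXiv:2611.06368.

\bibitem[Lee(2013)]{Lee}
Lee, K., 2013. Probabilistic and statistical properties of moment variations and their use in inference and estimation based on high frequency return data. arXiv:1311.5036.

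\bibitem[Ocone(1993)]{Ocone}
Ocone, D.L., 1993. A symmetry characterization of conditionally independent increment martingales. In: \emph{Barcelona Seminar on Stochastic Analysis}, Progress in Probability 32. Birkh\"auser, 147--167.

\end{thebibliography}

\appendix
\renewcommand{\thesubsection}{\Alph{section}.\roman{subsection}}

\section{Appendix: proofs of the main results}

We fix a volatility path for which \eqref{eq:gauss} holds and $\Lam_T>0$. All expectations and limits are taken under the conditional law, so $\Lam$, $c$, $V$ and $V^0$ are deterministic. The unconditional statements follow by bounded convergence of the conditional probabilities.

\subsection{Proof for Section~\ref{sec:main}: the martingale case}\label{app:mart}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
\emph{(i) Moments.} By \eqref{eq:gauss} and the uniform continuity of $\Lam$,
\[
\E S=\Lam_T,\qquad \Var S\le\E Q=3\sum_jv_j^2\le3\Lam_T\max_jv_j\longrightarrow0 .
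\]
Hence $S\plim\Lam_T$ and $Q\plim0$.

\emph{(ii) The denominator.} Lemma~\ref{lem:riem} with $\gamma=0$ gives $|\widehat V_n-\frac43S^3|\le4SQ$. So $\widehat V_n\plim\frac43\Lam_T^3=V>0$.

\emph{(iii) The numerator.} Put $y_j=2s_jr_j$. The returns are sign-symmetric and the $s_j$ depend only on their squares, so $(y_j)$ is sign-symmetric. Also $\sum_jy_j^2=\widehat V_n\plim V$ and $\sum_jy_j^4\le16S^4Q\plim0$. Lemma~\ref{lem:sign} gives $\sum_jy_j\dlim\N(0,V)$. By \eqref{eq:key} and Cauchy--Schwarz,
\[
\Bigl|\QC_T-\sum_jy_j\Bigr|=\Bigl|\sum_jr_j^3\Bigr|\le\sqrt{SQ}\plim0 .
\]
Slutsky's lemma yields $\QC_T\dlim\N(0,V)$ and $t_n\dlim\N(0,1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:drift}: the demeaned statistic and the corollaries}\label{app:dm}

\begin{proof}[Proof of Theorem~\ref{thm:dm}]
As JOR observe, the drift adds $\alpha T/n$ to both $r_j$ and $\bar r$ and so cancels from $\rt_j$. We may thus take $\alpha=0$, and step (i) above applies.

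\emph{(i) The symmetric sum.} Let $c_n=\sum_j(j/n)r_j^2\in[0,S]$. Its mean $\sum_j(j/n)v_j$ is within $\Lam_T/n$ of $c$, and its variance is at most $\E Q$. So $c_n\plim c$. Put $y_j^0=2(s_j-c_n)r_j$. This vector is sign-symmetric, because $c_n$ also depends only on the squared returns. Lemma~\ref{lem:riem} with $\gamma=c_n$ and \eqref{eq:V0} give $\sum_j(y_j^0)^2\plim V^0$, and $\sum_j(y_j^0)^4\le16S^4Q\plim0$. By Lemma~\ref{lem:sign}, $\sum_jy_j^0\dlim\N(0,V^0)$.

\emph{(ii) The denominator.} By Cauchy--Schwarz and $(a+b)^4\le8(a^4+b^4)$,
\[
\sum_j\bigl|\rt_j^{\,2}-r_j^2\bigr|\le2|R_T|\sqrt{S/n}+R_T^2/n\plim0,\qquad
\widetilde Q\le8\bigl(Q+R_T^4/n^3\bigr)\plim0 .
\]
The first bound gives $\widetilde S\plim\Lam_T$ and $\widehat c\plim c$. Lemma~\ref{lem:riem}, applied to $(\rt_j)$ with $\gamma=\widehat c\in[0,\widetilde S]$, now gives $\widehat V_n^0\plim V^0>0$.

\emph{(iii) The numerator.} Let $b_j=\Rt_{j-1}+\Rt_j$. Then $\sum_jb_j\rt_j^{\,2}=\QCd_T$ and $\sum_jb_j\rt_j=\Rt_n^2-\Rt_0^2=0$. We evaluate $\sum_jb_jr_j^2$ in two ways, first from $r_j=\rt_j+\bar r$ and then from $b_j=R_{j-1}+R_j-(2j-1)\bar r$:
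\begin{equation}\label{eq:bridge}
\QCd_T+\bar r^{\,2}\sum_jb_j\;=\;\sum_jb_jr_j^2\;=\;\QC_T-2c_nR_T+\bar rS .
\end{equation}
Here $\bar r=R_T/n$, and $|b_j|\le4\sup_{u\le T}|R_u|<\infty$ because $R$ is continuous. So both terms containing $\bar r$ tend to zero in probability. By \eqref{eq:key},
\[
\QC_T-2c_nR_T=\sum_jy_j^0+\sum_jr_j^3=\sum_jy_j^0+o_p(1).
\]
Slutsky's lemma yields $\QCd_T\dlim\N(0,V^0)$ and $t_n^0\dlim\N(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Neither $\QCd_T$ nor $L^0$ depends on $\alpha$, so take $\alpha=0$ in both parts. Write
\[
\QC_T=2\sum_jR_{j-1}v_j+2\sum_jR_{j-1}(r_j^2-v_j)+\sum_jr_j^3 .
\]
The first term tends to $L$ on every path, since $R$ is continuous. In the second, $r_j^2-v_j$ is centered and independent of the earlier returns. The summands are therefore orthogonal, and the second moment of this term is at most $4\Lam_T\E Q\to0$. The third term is $o_p(1)$. Hence $\QC_T\plim L$, and \eqref{eq:bridge} gives $\QCd_T\plim L-2cR_T=L^0$. The laws of $L$ and $L^0$ must then be the limit laws of $\QC_T$ and $\QCd_T$ found above.
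\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agg}]
Condition on the volatility path over $[0,KT]$, so that \eqref{eq:gauss} holds for all $Kn$ increments of $M$. Under the stated drift condition, each statistic is a function of the increments of $M$ in its own window. The $K$ statistics are therefore independent, and each tends to $\N(0,1)$ by the proofs above. So does their sum divided by $\sqrt K$.
\end{proof}

\end{document}
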